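# Towards Understanding Why SGD with Momentum Avoids Sharp Minima and Adam Does Not: A Dimension-Free Volume Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-known explanation of the generalization gap between SGD and Adam is that SGD ends in basins of large Radon measure, while Adam can be trapped in small ones. Its theoretical support comes mainly from escape times out of a single smooth basin. This work proves a global form of the explanation for SGD with momentum (SGD-M), started with a random momentum and run with a small learning rate. (1) The probability that SGD-M ends in any set of parameters is essentially at most $e^K$ times the Gaussian measure of that set. The exponent $K$ involves neither the dimension nor any Lipschitz or smoothness constant. This volume law needs no injected noise, and it tolerates symmetric, state-dependent gradient noise of any tail index. (2) For ReLU networks of any width and depth trained with cross-entropy and weight decay, it gives an explicit generalization bound for the last iterate, with no norms, margins or linearization. (3) Adam obeys no such law, even when its preconditioner can only shorten steps. It is captured by basins of arbitrarily small measure. On an explicit classification problem, Adam has constant excess test error while SGD-M approaches the Bayes error.

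## 1 Introduction

SGD with momentum and Adam [2] are the standard algorithms for training deep networks. Adam often lowers the training loss faster, yet SGD often reaches the lower test error [3]. This gap is commonly attributed to the flatness of the minima they find [4]. Curvature is an unreliable measure of flatness, however, because rescaling the layers of a ReLU network changes the curvature without changing the predictor [5].

Zhou et al. [1] proposed to measure flatness by the Radon measure, or volume, of a basin. They modeled SGD, SGD-M and Adam by Lévy-driven stochastic differential equations (SDEs) and estimated the escape time from one strongly convex basin. From this they argued that SGD and SGD-M prefer large basins more strongly than Adam does.

Three questions remain after that analysis. An escape time does not give the probability of ending in a basin, which also depends on how easily the basin is entered. The step from volume to test error rests on experiments. And [1] leaves open how to make its flatness invariant under rescaling.

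We address these questions by combining two classical tools of mechanics. By Liouville's theorem, SGD-M contracts phase-space volume at a rate that does not depend on the loss. By a virial identity, the remaining effect of the loss depends only on $F(\theta)$ and $\langle\theta,\nabla F(\theta)\rangle$. For a ReLU network, both are functions of the outputs alone. Our contributions are as follows.

Firstly, we prove a volume law (Theorem 2). Up to the probability of an unusually large initial loss,
$$
\mathbb P(\text{SGD-M ends in }\Omega)\le e^{K}\,m(\Omega)
$$
for every Borel set $\Omega$, where $m$ is a Gaussian measure that does not depend on the data. The loss may be nonconvex and nonsmooth. The resulting flatness of a minimum is invariant under rescaling.

Next, we deduce generalization (Theorem 3). For a depth-$D$ ReLU network trained on $n$ samples with weight decay $\lambda$ and suitable momentum, the gap between test and training error is
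$$
O\Bigg(\sqrt{\frac{\text{initial loss}+D\ln(\#\text{classes})}{\lambda\sigma^2\,n}+\frac{\ln n}{n}}\Bigg).
$$
Here $\sigma$ is the scale to which weight decay has shrunk the initialization. To our knowledge, a priori bounds of this form were previously known only for dynamics with continually injected noise [16]. We also show that the same dynamics minimizes convex losses at a dimension-free rate, and that the order of $K$ is optimal.

Finally, we show that adaptive preconditioning destroys the law (Theorem 4). Adam's preconditioner acts as a mass that grows while the iterate falls into a narrow basin. The momentum gathered on the way down is then too small to carry the iterate out. This gives a constant gap in test error on an explicit problem.

These results have limits. The initial momentum must be random. The a priori bounds hold as the learning rate tends to zero and the momentum tends to one, and the required learning rate depends on the network. At other learning rates we obtain a bound that is computed along the run. We do not prove that nonconvex training succeeds, and Theorem 4 is a worst-case construction.

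## 2 Related Work

Şimşekli et al. [6] related heavy-tailed gradient noise to a preference for wide minima. Zhou et al. [1] extended this view to momentum and adaptive methods, and Wang and Rhee [7] described the transitions of clipped heavy-tailed SGD between basins. Other comparisons of SGD and Adam use Gaussian escape rates [8] or the slow motion along a manifold of minimizers [9]. These analyses need smooth landscapes and do not bound the test error of deep ReLU networks. Whether training selects predictors according to their volume has been studied empirically [10, 12]. Generalization has been proved for samplers that do so by construction [11].

Generalization bounds for ReLU networks usually involve margins and products of layer norms [13], or require the weights to stay near their initialization [14]. The bounds of [15] for heavy-tailed SDEs involve gradient norms. Harel et al. [16] removed the dependence on dimension and smoothness for Langevin dynamics. Their bound is uniform in time, but it relies on persistent noise and the associated Gibbs measure.

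The closest work in technique is that of Clerico et al. [17]. They track the density of a random initialization along deterministic algorithms, including momentum schemes. Their complexity term is a trajectory-dependent density ratio plus a Jacobian term, which for momentum is proportional to the dimension. Our Theorem 1 is this change of variables with the loss-free process as prior. It is also a form of Jarzynski's identity [18, 19], and the passage from it to test error is standard disintegrated PAC-Bayes [20]. The new step is Theorem 2, which bounds the complexity before training and independently of the dimension. Our analysis of Adam uses the limiting equation and the energy of Barakat and Bianchi [21].

## 3 Momentum Dynamics of Algorithms in Deep Learning

Given samples $z_1,\dots,z_n$, the objective is
$$
F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\ell(\theta;z_i)\ge0,\qquad\theta\in\mathbb R^d .
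$$
Each $f_i$ is locally Lipschitz. By $\nabla f_i$ we mean a locally bounded Borel map that equals the gradient almost everywhere. Backpropagation on a ReLU network is such a map [22]. Let $g_k$ be the average of $\nabla f_i$ over the $k$-th mini-batch. The batches are i.i.d., uniformly drawn and of any fixed size.

### 3.1 SGD-M and Adam

Fix a friction $\gamma>0$, a weight decay $\lambda\ge0$, a horizon $t>0$ and a step $h<1/\gamma$. SGD-M runs $N=\lfloor t/h\rfloor$ steps of
$$
p_{k+1}=(1-\gamma h)p_k-h\lambda\theta_k-hg_k(\theta_k)+u_k(\theta_k),\qquad \theta_{k+1}=\theta_k+hp_{k+1}. \tag{1}
$$
With $u_k=0$, this is mini-batch SGD with learning rate $h^2$ and momentum $\beta=1-\gamma h$. The $d$ pairs $(\theta_{0,j},p_{0,j})$ are i.i.d. centered Gaussian vectors with nonsingular covariance, independent of the data.

The optional term $u_k=s_k\bar u_k$ is additional symmetric gradient noise. The $s_k$ are i.i.d. uniform signs. The $\bar u_k$ are random Borel vector fields, which may depend on the data. Given the data, the fields, signs, batches and initialization are mutually independent. The Lévy noise of [1], placed in the gradient, is
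$$
u_k(\theta)=\varepsilon\,\Sigma(\theta)\,(L_{(k+1)h}-L_{kh}), \tag{2}
$$
where $L$ is a symmetric $\alpha$-stable process.

For Adam we take $u_k=0$, keep the update of $p_k$, and set $v_0=0$ and
$$
v_{k+1}=(1-bh)v_k+bh\,g_k(\theta_k)^2,\qquad \theta_{k+1}=\theta_k+\frac{hp_{k+1}}{\epsilon+\sqrt{v_{k+1}}}. \tag{3}
$$
Operations are coordinatewise, and there is no bias correction. When $\epsilon=1$, the preconditioner can only shorten a step.

### 3.2 The Loss-Free Process

Let $(\bar\theta_k,\bar p_k)$ follow (1) with $g_k=u_k=0$. This recursion is linear and invertible. Hence there are numbers $\sigma_k>0$, $T_k>0$ and $r_k$, independent of $d$ and of the data, such that
$$
\bar\theta_k\sim\mathcal N(0,\sigma_k^2I),\qquad \bar p_{k+1}\mid\bar\theta_k\sim\mathcal N(-r_k\bar\theta_k,\,T_kI). \tag{4}
$$
We call $T_k$ the *temperature*.

For $k\le N$, these numbers are within $O(h)$ of their analogues $\sigma(kh),T(kh),r(kh)$ for the equation $\dot\theta=p$, $\dot p=-\gamma p-\lambda\theta$. For that equation $\dot\sigma=-r\sigma$, and the covariance determinant $\sigma^2T$ decays as $e^{-2\gamma s}$. Therefore
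$$
(1/T)'=2(\gamma-r)/T. \tag{5}
$$

One choice makes everything explicit. Suppose $\omega^2:=\lambda-\gamma^2/4>0$. We call the initialization *matched* if
$$
\theta_0\sim\mathcal N(0,\sigma_0^2I),\qquad p_0=-\tfrac\gamma2\theta_0+\omega\theta_0',
$$
where $\theta_0'$ is an independent copy of $\theta_0$. The loss-free solution is then $e^{-\gamma s/2}(\theta_0\cos\omega s+\theta_0'\sin\omega s)$, so
$$
\sigma(s)=\sigma_0e^{-\gamma s/2},\qquad r(s)=\gamma/2,\qquad T(s)=\omega^2\sigma(s)^2. \tag{6}
$$

## 4 Analysis for Basin Selection

We compare SGD-M with the loss-free process. Define
$$
q_k=\beta p_k-h\lambda\theta_k+r_k\theta_k,\qquad \Delta_k=u_k(\theta_k)-hg_k(\theta_k),
$$
$$
W_k=\sum_{j<k}\frac{\langle q_j,\Delta_j\rangle+\frac12\|\Delta_j\|^2}{T_j}.
$$
The quantity $W_k$ can be accumulated during training.

**Theorem 1.** *Fix the data, the batches and the noise. For every step $h<1/\gamma$, every $k$ and every Borel $\varphi\ge0$,*
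$$
\mathbb E\big[e^{-W_k}\varphi(\theta_k,p_k)\big]=\mathbb E\,\varphi(\bar\theta_k,\bar p_k).
$$

The proof is in Appendix C.1. As written, $W_k$ depends on gradient norms and on vectors of length about $\sqrt d$. We will show that it is governed by the function
$$
\Psi(s,\theta)=\frac{2(\gamma-r(s))F(\theta)-r(s)\langle\theta,\nabla F(\theta)\rangle}{T(s)}.
$$

**Assumption 1.** There is a continuous $\psi\ge0$ such that $\Psi(s,\theta)\le\psi(s)$ for all $s\le t$ and almost all $\theta$.

**Assumption 2.** For all small $h$, we have $\sum_{k<N}\sup_\theta\|\bar u_k(\theta)\|^2/T_k\le V$.

Assumption 1 holds for all hyperparameters if $F$ and $\langle\theta,\nabla F\rangle$ are bounded. For a matched initialization, it suffices that
$$
F(\theta)-\tfrac12\langle\theta,\nabla F(\theta)\rangle\le\kappa \tag{7}
$$
almost everywhere, for some $\kappa>0$. Then we can take $\psi=\gamma\kappa/T$, and $\int_0^t\psi<\kappa/T(t)$.

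Condition (7) holds for deep networks. Suppose the $n_c\ge2$ logits are locally Lipschitz and positively homogeneous of degree $D\ge2$ in $\theta$. This covers depth-$D$ networks built from dense, convolutional, pooling, ReLU and leaky ReLU layers, with biases only in the first layer. Let $f_i$ be the cross-entropy, and let $H_i\in[0,\ln n_c]$ be the entropy of the predicted distribution. Differentiating along the ray through $\theta$ gives $\langle\theta,\nabla f_i\rangle=D(f_i-H_i)$. Hence
$$
f_i-\tfrac12\langle\theta,\nabla f_i\rangle=\big(1-\tfrac D2\big)f_i+\tfrac D2H_i\le\tfrac D2\ln n_c . \tag{8}
$$

Assumption 2 holds with $V=0$ for ordinary mini-batch training. For the noise (2) with $\|\Sigma\|\le G$, the sum in it is at most
$$
\frac{\varepsilon^2G^2}{\min_kT_k}\sum_{k<N}\|L_{(k+1)h}-L_{kh}\|^2 .
$$
The last sum converges in probability to the quadratic variation of $L$, which is finite for every $\alpha\in(0,2]$. By conditioning on the fields, the results below apply to (2) once we add the probability that this expression exceeds $V$. No moment of the noise is needed.

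**Theorem 2 (volume law).** *Fix the data and suppose Assumptions 1 and 2 hold. For $F_{\rm in}\ge0$, put*
$$
K=\frac{F_{\rm in}}{T(0)}+\int_0^t\psi(s)\,ds,\qquad \pi_0=\mathbb P\big(F(\theta_0)>F_{\rm in}\big),\qquad m=\mathcal N(0,\sigma(t)^2I).
$$

*(1) Let $u_k=0$. For every $w>K$ and every Borel set $\Omega$,*
$$
\limsup_{h\to0}\mathbb P(W_N>w)\le\pi_0,\qquad \limsup_{h\to0}\mathbb P(\theta_N\in\Omega)\le e^Km(\Omega)+\pi_0 .
$$

*(2) In general, let $x\ge1$ and $w=2K+(2+9V)x$. Then*
$$
\limsup_{h\to0}\mathbb P(W_N>w)\le\pi_0+4e^{-x},\qquad \limsup_{h\to0}\mathbb P(\theta_N\in\Omega)\le e^wm(\Omega)+\pi_0+4e^{-x}.
$$

The proof is in Appendix C.2.

### 4.1 Preference for Flat Minima

**Definition 1.** The *basin* of $\theta$ at height $H>F(\theta)$ is the connected component $\Omega$ of $\{F<H\}$ that contains $\theta$. The *flatness* of $\theta$ at that height is $m(\Omega)$.

The layer rescalings of [5] form a connected group that preserves $F$. So the whole orbit of $\theta$ lies in the basin of $\theta$, and rescaling does not change flatness. The measure $m$ itself need not be invariant.

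Theorem 2 says that SGD-M avoids any family of basins whose total measure is much smaller than $e^{-K}$. This holds however steep the basins are, and even if gradient flow would enter them from almost every starting point.

The theorem also bounds the volume of what is reached. The set of $\theta$ with $m\{F\le F(\theta)\}\le a$ has $m$-measure at most $a$. Hence, in the setting of part (1) and with limiting probability at least $1-\rho-\pi_0$,
$$
m\{\theta:F(\theta)\le F(\theta_N)\}>\rho\,e^{-K}.
$$
In this regime, heavy tails are not needed for the preference for large basins.

### 4.2 Generalization of Deep ReLU Networks

Let the samples be i.i.d., with $n\ge8$, and choose the hyperparameters independently of them. Fix a measurable error function with values in $[0,1]$, such as the classification error. Write $\widehat{\rm Err}$ and ${\rm Err}$ for its training and test averages at $\theta_N$. Let ${\rm kl}$ be the binary relative entropy, so that ${\rm kl}(a\|a')\ge2(a-a')^2$.

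**Theorem 3.** *Let $\rho\in(0,1)$.*

*(1) For every step $h<1/\gamma$, with probability at least $1-\rho$,*
$$
n\,{\rm kl}(\widehat{\rm Err}\,\|\,{\rm Err})\le W_N+\ln(2\sqrt n/\rho).
$$

*(2) Consider a network as in (8), of any width, with a matched initialization and $u_k=0$. Choose $F_{\rm in}$ so that $\mathbb P(F(\theta_0)>F_{\rm in})\le\rho$ over the data and the initialization. For all sufficiently small $h$, with probability at least $1-3\rho$,*
$$
{\rm kl}(\widehat{\rm Err}\,\|\,{\rm Err})\le\frac{K_*+\ln(2\sqrt n/\rho)}{n},\qquad K_*=\frac{F_{\rm in}}{\omega^2\sigma_0^2}+\frac{D\ln n_c}{2\omega^2\sigma(t)^2}.
$$
*With noise satisfying Assumption 2, the same holds with $2K_*+(2+9V)\ln(8/\rho)$ in place of $K_*$.*

The proof is in Appendix C.3. The choice $\gamma^2=2\lambda$ gives $\omega^2=\lambda/2$ and the bound in Sec. 1. For fixed depth, number of classes and initial loss, that bound is informative when $\lambda\sigma(t)^2\gg1/n$. The threshold $\lambda=1/(n\sigma^2)$ is the weight decay of Bayesian inference with prior $m$.

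The temperature decays as $e^{-\gamma t}$, so the a priori bound covers only moderate values of $\gamma t$. For convex losses, such values are enough to optimize.

**Proposition 1.** *Let $F$ be convex with a Lipschitz gradient, and let $F^*=\min_\theta\{F(\theta)+\frac\lambda2\|\theta\|^2\}$. From a matched initialization, the solution of $\ddot\theta+\gamma\dot\theta+\lambda\theta+\nabla F(\theta)=0$ satisfies*
$$
\mathbb EF(\theta(t))\le F^*+\frac{\lambda}{\omega^2}\,e^{-\gamma t/2}\big(\mathbb EF(\theta_0)-F^*\big).
$$

Appendix C.4 proves this. It also gives an example satisfying (7) with $\kappa=2$, in which $T(t)$ is a constant multiple of $1/n$ and the generalization gap is a constant. Thus the order $1/T(t)$ of the exponent in Theorem 2 cannot be improved.

### 4.3 Generalization Gap between Adam and SGD-M

Fix a smooth even function $\phi$ with $\phi(0)=1$, $\phi'<0$ on $(0,1)$, and $\phi=0$ outside $(-1,1)$. For $\delta>0$, consider the following problem with $d=n$.

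- The input $j$ is uniform on $\{1,\dots,n\}$. The label $y\in\{0,1\}$ is independent of it and equals $1$ with probability $1/4$.
- The model outputs $\phi(\theta_j/\delta)$, and the loss is $|y-\phi(\theta_j/\delta)|$.
- The classifier predicts $1$ when the output is positive.

The Bayes error is $1/4$, and the test error is
$$
{\rm Err}=\frac14+\frac{\#\{j:|\theta_j|<\delta\}}{2n}. \tag{9}
$$
Each noisy label can be memorized in a well of width $2\delta$. We have $F\le1$, and (7) holds with $\kappa=1+\frac12\sup_z|z\phi'(z)|$, for all $n$ and $\delta$.

Let $J$ be the set of inputs that occur exactly once in the sample and carry the label $1$. Put $\Omega_\delta=\{\theta:|\theta_j|<\delta\text{ for all }j\in J\}$. Then $m(\Omega_\delta)\le(\delta/\sigma(t))^{|J|}$.

**Theorem 4.** *Start both algorithms from a matched initialization, with $u_k=0$. Let $t\ge\pi/\omega$, $0<b\le4\gamma$ and $0<\epsilon\le1$.*

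*(1) With $K=(1+\kappa)/T(t)$, SGD-M satisfies, for all $n$ and $\delta$,*
$$
\limsup_{h\to0}\mathbb E\,{\rm Err}\le\frac14+\frac{e^K\delta}{2\sigma(t)}.
$$

*(2) For every sample, Adam satisfies $\lim_{\delta\to0}\liminf_{h\to0}\mathbb P(\theta_N\in\Omega_\delta)=1$. For every $n$, its test error satisfies*
$$
\liminf_{\delta\to0}\,\liminf_{h\to0}\,\mathbb E\,{\rm Err}\ge\frac14+\frac1{8e}.
$$

The proof is in Appendix C.5. The default parameters of Adam correspond to $b/\gamma=0.01$, so they satisfy $b\le4\gamma$. When $\epsilon=1$, each coordinate follows the same path under both algorithms until it first enters $(-\delta,\delta)$. The gap is therefore caused by adaptation alone, and not by a larger effective learning rate.

## 5 Conclusion

With a random initial momentum and a small learning rate, SGD-M can raise the probability of a set above its Gaussian measure only by a dimension-free factor. This turns the volume explanation of flat minima into a generalization theorem for deep ReLU networks. Adam can concentrate in arbitrarily small basins and can have a higher test error as a result. It remains open whether realistic architectures obey the law from zero initial momentum, and how large the learning rate may be.

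## References

[1] P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi, W. E. Towards theoretically understanding why SGD generalizes better than Adam in deep learning. NeurIPS, 2020.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.

[4] S. Hochreiter, J. Schmidhuber. Flat minima. Neural Computation, 1997.

[5] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[6] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[7] X. Wang, C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: Characterization and control. arXiv:2510.20905.

[8] Z. Xie, X. Wang, H. Zhang, I. Sato, M. Sugiyama. Adaptive inertia: Disentangling the effects of adaptive learning rate and momentum. ICML, 2022.

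[9] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. NeurIPS, 2025.

[10] C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. JMLR, 2021.

[11] G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. ICML, 2024.

[12] A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282.

[13] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[14] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[15] B. Dupuis, U. Şimşekli. Generalization bounds for heavy-tailed SDEs through the fractional Fokker–Planck equation. ICML, 2024.

[16] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

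[17] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.

[18] C. Jarzynski. Nonequilibrium equality for free energy differences. Physical Review Letters, 1997.

[19] G. Rotskoff, E. Vanden-Eijnden. Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. Physical Review Letters, 2019.

[20] O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.

[21] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. SIAM Journal on Optimization, 2021.

[22] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Mathematical Programming, 2021.

[23] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099.

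## A Structure of the Appendix

Appendix B fixes notation and states two lemmas. Appendix C derives the results of Sec. 4 from them. Appendix D proves the lemmas.

## B Notations and Auxiliary Lemmas

In Lemma 1 and in the proof of Theorem 2, we condition on the data and on the fields $\bar u_k$. All estimates are uniform over fields that satisfy Assumption 2. We abbreviate $g_k=g_k(\theta_k)$ and $u_k=u_k(\theta_k)$.

Split the increment of $W$ as $W_{k+1}-W_k=A_k+B_k$, where
$$
A_k=\frac{\langle q_k,u_k\rangle+\frac12\|u_k\|^2}{T_k},\qquad B_k=\frac{-h\langle q_k+u_k,g_k\rangle+\frac12h^2\|g_k\|^2}{T_k}.
$$
For $R>0$, let $\tau=N\wedge\min\{k:\|\theta_k\|>R\}$.

**Lemma 1 (virial identity).** *Under Assumption 2, for every fixed $R$,*
$$
\max_{l\le\tau}\Bigg|\sum_{k<l}B_k-\frac{F(\theta_0)}{T(0)}+\frac{F(\theta_l)}{T(lh)}-h\sum_{k<l}\Psi(kh,\theta_k)\Bigg|\longrightarrow0
$$
*in probability as $h\to0$.*

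**Lemma 2 (capture).** *Take the parameters of Theorem 4. Fix $H,\mu>0$, $x(0)\ne0$ and $p(0)$, and let $U(x)=H(1-\phi(x/\delta))$. For all sufficiently small $\delta$, every solution of*
$$
\dot x=\frac pQ,\qquad \dot p=-\gamma p-\lambda x-U'(x),\qquad \dot v=b\big(\mu U'(x)^2-v\big), \tag{10}
$$
*with $Q=\epsilon+\sqrt v$ and $v(0)=0$, satisfies $|x(t)|<\delta$.*

## C Proofs of Results in Sec. 4

### C.1 Proof of Theorem 1

We use induction on $k$. The case $k=0$ is trivial.

Suppose that under the weight $e^{-W_k}$, the pair $(\theta_k,p_k)$ has the law of $(\bar\theta_k,\bar p_k)$. By (4), under this weight $q_k$ is $\mathcal N(0,T_kI)$ and independent of $\theta_k$. The batches and the noise are fixed, so $\Delta_k$ is a function of $\theta_k$ alone. Moreover,
$$
e^{-\|q_k\|^2/(2T_k)}\,e^{-(W_{k+1}-W_k)}=e^{-\|q_k+\Delta_k\|^2/(2T_k)}.
$$
Translate the variable $q_k$ for each fixed $\theta_k$. This shows that under the weight $e^{-W_{k+1}}$, the law of $\theta_k$ is unchanged, and $q_k+\Delta_k=p_{k+1}+r_k\theta_k$ is $\mathcal N(0,T_kI)$ and independent of $\theta_k$.

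So under this weight $(\theta_k,p_{k+1})$ has the law of $(\bar\theta_k,\bar p_{k+1})$. Applying the map $(\theta,p)\mapsto(\theta+hp,p)$ completes the induction. ∎

### C.2 Proof of Theorem 2

Theorem 1 implies that, for all $w$ and all $\varphi\ge0$,
$$
\mathbb E\big[\varphi(\theta_k,p_k)\,\mathbb I\{W_k\le w\}\big]\le e^w\,\mathbb E\varphi(\bar\theta_k,\bar p_k). \tag{11}
$$
We first bound $W_l$ up to time $\tau$, and then remove the localization.

**Step 1: the loss.** Fix $R$ and $\xi\in(0,\frac12]$. Each $\theta_k$ has a density, by Theorem 1, so $\Psi(kh,\theta_k)\le\psi(kh)$ almost surely. Recall that $F\ge0$ and $\psi\ge0$. By Lemma 1, outside an event of probability at most $\pi_0+o(1)$,
$$
\sum_{k<l}B_k\le K+\xi\qquad\text{for all }l\le\tau. \tag{12}
$$
In part (1) we have $A_k=0$. Taking $\xi\le w-K$ then gives $W_l\le w$ for all $l\le\tau$.

**Step 2: the noise.** For part (2) we may assume $V>0$. Put $\nu_k=\sup_\theta\|\bar u_k(\theta)\|^2/T_k$ and $I_k=\mathbb I\{W_k\le w\}$. Let $\zeta_k$ be the component of $q_k/\sqrt{T_k}$ in the direction of $\bar u_k(\theta_k)$, or in a fixed direction if that vector is zero. Define
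$$
a_k=I_k\,\langle q_k,\bar u_k(\theta_k)\rangle/T_k,\qquad M_l=\sum_{k<l}s_ka_k .
$$
Then $a_k$ is determined before $s_k$ is drawn, and $a_k^2\le\nu_kI_k\zeta_k^2$.

Under the loss-free law, $\zeta_k$ is standard normal. So (11) gives
$$
\mathbb E\,e^{I_k\zeta_k^2/4}\le1+\sqrt2\,e^w\le3e^w .
$$
Since $\sum_k\nu_k\le V$, Jensen's inequality gives $\mathbb E\exp\big(\sum_ka_k^2/(4V)\big)\le3e^w$. Hence
$$
\mathbb P\Big(\sum_ka_k^2>4V(w+x)\Big)\le3e^{-x}.
$$

For every $c>0$, the process $\exp\big(cM_l-\frac{c^2}2\sum_{k<l}a_k^2\big)$ is a supermartingale. Its maximal inequality, optimized over $c$, gives
$$
\mathbb P\Big(\max_lM_l>\sqrt{8V(w+x)x},\ \sum_ka_k^2\le4V(w+x)\Big)\le e^{-x}.
$$
By the AM–GM inequality, $\max_lM_l\le\frac12(w+x)+4Vx$ outside an event of probability $4e^{-x}$.

Suppose this bound and (12) both hold. We show by induction that $W_l\le w$ for all $l\le\tau$. We have $W_0=0$. If $I_k=1$ for all $k<l$, then
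$$
W_l\le K+\frac12+\frac V2+\frac{w+x}2+4Vx\le w,
$$
because $x\ge1$ and $w=2K+(2+9V)x$.

**Step 3: removing the localization.** Suppose $W_l\le w$ for all $l\le\tau$, and $\tau<N$. Then
$$
R<\|\theta_\tau\|\le\|\theta_0\|+h\sum_{k=1}^N\|p_k\|\,\mathbb I\{W_k\le w\}.
$$
By (11), the right side has mean at most $\mathbb E\|\theta_0\|+e^w\,t\max_{k\le N}\mathbb E\|\bar p_k\|$. This is bounded uniformly in $R$ and in small $h$, so the event has probability $O(1/R)$. Letting $h\to0$ and then $R\to\infty$ proves both bounds on $\mathbb P(W_N>w)$.

**Step 4: the volume law.** By (11),
$$
\mathbb P(\theta_N\in\Omega)\le e^w\,\mathbb P(\bar\theta_N\in\Omega)+\mathbb P(W_N>w).
$$
The law of $\bar\theta_N$ converges to $m$ in total variation. This proves part (2). Letting $w\downarrow K$ proves part (1). ∎

### C.3 Proof of Theorem 3

Maurer [23] proved that if $\hat a$ is the average of $n\ge8$ i.i.d. variables in $[0,1]$ with mean $a$, then $\mathbb E\,e^{n\,{\rm kl}(\hat a\|a)}\le2\sqrt n$. The vector $\bar\theta_N$ is independent of the data. Applying Theorem 1 for each sample therefore gives
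$$
\mathbb E\exp\big(n\,{\rm kl}(\widehat{\rm Err}\,\|\,{\rm Err})-W_N\big)\le2\sqrt n .
$$
Markov's inequality proves part (1).

For part (2), equations (6)–(8) show that Theorem 2 applies to every sample, with $K<K_*$. Average over the sample and use the reverse Fatou lemma. This gives $\mathbb P(W_N>K_*)\le2\rho$ for small $h$, and the claim follows from part (1). With noise, use Theorem 2(2) with $x=\ln(8/\rho)$ in the same way. ∎

### C.4 Proof of Proposition 1 and Sharpness

**Step 1: an energy inequality.** Let $\theta^*$ attain $F^*$, and put $x=\theta-\theta^*$ and $p=\dot\theta$. Define
$$
G(\theta)=F(\theta)-F(\theta^*)+\lambda\langle\theta^*,x\rangle,\qquad \mathcal E(x,p)=\tfrac12\big\|p+\tfrac\gamma2x\big\|^2+\tfrac{\omega^2}2\|x\|^2 .
$$
Convexity gives $0\le G\le\langle x,\nabla G\rangle$. Since $\dot p=-\gamma p-\lambda x-\nabla G$,
$$
\frac d{ds}\big[e^{\gamma s}(\mathcal E+G)\big]=\gamma e^{\gamma s}\big(G-\tfrac12\langle x,\nabla G\rangle\big)\le\tfrac\gamma2e^{\gamma s}G. \tag{13}
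$$

**Step 2: Liouville's theorem.** Let $Z=(x,p)$. At time zero, $Z-\mathbb EZ$ has density proportional to $e^{-\mathcal E/T(0)}$. By time $s$, the flow has lowered its differential entropy by exactly $d\gamma s$. Among laws with a given mean of $\mathcal E$, the entropy is maximized by a density proportional to $e^{-\mathcal E/T}$. Hence $\mathbb E\,\mathcal E(Z-\mathbb EZ)\ge d\,T(0)e^{-\gamma s}$, and
$$
Y(s):=e^{\gamma s}\,\mathbb E(\mathcal E+G)-d\,T(0)\ \ge\ e^{\gamma s}\Big(\mathbb EG+\tfrac{\omega^2}2\|\mathbb Ex\|^2\Big).
$$
With (13), this gives $Y'\le\frac\gamma2Y$. A direct computation gives $Y(0)=\mathbb EF(\theta_0)-F^*$. Finally,
$$
\mathbb EF=F(\theta^*)+\mathbb EG-\lambda\langle\theta^*,\mathbb Ex\rangle\le F^*+\mathbb EG+\tfrac\lambda2\|\mathbb Ex\|^2\le F^*+\frac\lambda{\omega^2}e^{-\gamma s}Y(s).
$$
The proposition follows from $Y(t)\le e^{\gamma t/2}Y(0)$. ∎

**Sharpness.** Let the input $j$ be uniform on $\{1,\dots,d\}$ with $d\gg n^2$, and let $y$ be an independent uniform sign. Use the loss $\frac12\theta_j^2+1-y\tanh\theta_j$ and the error function $\frac12(1-y\tanh\theta_j)$. This loss is convex, has a Lipschitz gradient, and satisfies (7) with $\kappa=2$. Also ${\rm Err}=\frac12$ and $\widehat{\rm Err}\le F/2$.

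Take $\lambda=1/n$, $\gamma^2=2\lambda$, $\sigma_0=1$ and $\gamma t=8$, so that $T(t)=e^{-8}/(2n)$. With high probability the training inputs are distinct. Setting $\theta_j=y/2$ on them, and $\theta_j=0$ elsewhere, shows that $F^*<0.79$. Since $\mathbb EF(\theta_0)=\frac32$, Proposition 1 gives $\mathbb EF(\theta(t))<0.85$.

The expected generalization gap thus exceeds $0.07$. This persists for (1) with small $h$, because the iterates converge to the solution of the equation. A volume law with exponent $o(1/T(t))=o(n)$ would contradict this, by Hoeffding's inequality under $m$.

### C.5 Proof of Theorem 4

**Step 1: SGD-M.** Apply Theorem 2(1) with $F_{\rm in}=1$, so that $\pi_0=0$. The set $\{|\theta_j|<\delta\}$ has measure at most $\delta/\sigma(t)$. Summing over $j$ in (9) and averaging over the sample proves part (1).

**Step 2: Adam.** Fix the sample, an index $j\in J$ and an initialization with $\theta_{0,j}\ne0$. Take $U$ as in Lemma 2 with $H=1/n$. The $j$-th coordinate of $g_k$ is $\chi_kU'(\theta_{k,j})$, where the $\chi_k$ are bounded and i.i.d. with mean one. So this coordinate evolves on its own. Put $\mu=\mathbb E\chi_k^2$.

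For fixed $\delta$, the function $U'$ is bounded and the denominator in (3) is at least $\epsilon$. The linearly interpolated iterates are therefore uniformly bounded and uniformly Lipschitz on $[0,t]$. Replacing $\chi_k$ and $\chi_k^2$ by their means changes the summed updates by martingales of variance $O(h)$. Hence the interpolations are tight as $h\to0$, and every weak limit is supported on solutions of (10).

The interval $(-\delta,\delta)$ is open. So for all small $\delta$, Lemma 2 and the portmanteau theorem give $\mathbb P(|\theta_{N,j}|<\delta)\to1$. Fatou's lemma over the initialization and a union bound over $J$ prove the first claim of part (2). The second follows from (9), because
$$
\frac{\mathbb E|J|}n=\frac14\Big(1-\frac1n\Big)^{n-1}\ge\frac1{4e}.\qquad∎
$$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Constants here may depend on everything except $h$ and the fields $\bar u_k$. For $k<\tau$, the vectors $\theta_k$ and $g_k$ are bounded.

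**Step 1: the momentum is bounded.** Unrolling (1) gives
$$
\beta^{-k}p_k=p_0+\sum_{j<k}\beta^{-j-1}\big(u_j-h\lambda\theta_j-hg_j\big).
$$
The factors $\beta^{-j-1}$ are bounded for $j<N$. The terms containing $u_j$ form a martingale, whose second moment is bounded by Assumption 2. By Doob's inequality, $P^*=\max_{k\le\tau}\|p_k\|$ satisfies $\mathbb E(P^*)^2=O(1)$.

**Step 2: the mini-batch noise vanishes.** We have $q_k+u_k=p_{k+1}+r_k\theta_k+hg_k$. The sum
$$
\sum_{k<l\wedge\tau}\frac h{T_k}\langle q_k+u_k,\ g_k-\nabla F(\theta_k)\rangle
$$
is a martingale in $l$, with variance $O(h)$ by Step 1. Its maximum therefore tends to zero in probability.

We may also drop the terms of order $h^2$ and replace $r_k,T_k$ by $r(kh),T(kh)$. The total cost is $O(h)(1+P^*)$. Writing $c_k=1/T(kh)$, we obtain, uniformly in $l\le\tau$,
$$
\sum_{k<l}B_k=-h\sum_{k<l}c_k\big\langle p_{k+1}+r(kh)\theta_k,\nabla F(\theta_k)\big\rangle+o_{\mathbb P}(1). \tag{14}
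$$

**Step 3: a chain rule without smoothness.** Put
$$
e_h(\theta,p)=\Big|\frac{F(\theta+hp)-F(\theta)}h-\langle p,\nabla F(\theta)\rangle\Big|.
$$
This function is locally bounded, uniformly in small $h$. By Rademacher's theorem, it tends to zero almost everywhere.

Given the batches and signs, the map $(\theta_0,p_0)\mapsto(\theta_k,p_{k+1})$ is a composition of shears and of $k+1$ multiplications of $p$ by $\beta$. Borel shears preserve Lebesgue measure, by Fubini's theorem. So the density of $(\theta_k,p_{k+1})$ is at most $\beta^{-dN}$ times the supremum of the initial density, which is $O(1)$.

For each fixed $P$, dominated convergence now gives
$$
\mathbb E\Big[\mathbb I\{P^*\le P\}\,h\sum_{k<\tau}e_h(\theta_k,p_{k+1})\Big]\le C\int_{\|\theta\|\le R,\ \|p\|\le P}e_h\,d\theta\,dp\longrightarrow0 .
$$
By Step 1, we may therefore replace $h\langle p_{k+1},\nabla F(\theta_k)\rangle$ in (14) by $F(\theta_{k+1})-F(\theta_k)$.

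**Step 4: summation by parts.** We have
$$
-\sum_{k<l}c_k\big(F(\theta_{k+1})-F(\theta_k)\big)=c_0F(\theta_0)-c_lF(\theta_l)+\sum_{k<l}(c_{k+1}-c_k)F(\theta_{k+1}).
$$
By (5), $c_{k+1}-c_k=2h(\gamma-r(kh))c_k+O(h^2)$. On $\{P^*\le P\}$ and for $k<\tau$, we also have $F(\theta_{k+1})=F(\theta_k)+O(h)$. Substituting into (14) and letting $P\to\infty$ proves the lemma. ∎

### D.2 Proof of Lemma 2

Here $c,C>0$ denote constants that do not depend on $\delta$ or on the solution. Let $\delta<\min(1,|x(0)|)$.

**Step 1: entering the well.** Until the first time $t_0$ with $|x|=\delta$, we have $v=0$ and $\ddot x+\gamma\dot x+(\lambda/\epsilon)x=0$. This oscillator has frequency at least $\omega$, so $t_0<\pi/\omega\le t$. By symmetry, assume $x(t_0)=\delta$ and $p(t_0)\le0$.

While $x>0$,
$$
(e^{\gamma s}p)'=-e^{\gamma s}\big(\lambda x+U'(x)\big)<0, \tag{15}
$$
so $x$ strictly decreases after $t_0$. If $x$ does not vanish by time $t$, we are done. Otherwise, let $t_1<t_2\le t$ be the first times at which $x=\delta/2$ and $x=0$.

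**Step 2: the energy decreases.** Put
$$
\mathcal K=\frac{p^2}{2Q},\qquad \widetilde U(x)=U(x)+\frac\lambda2x^2,\qquad M=e^{2\gamma s}Q .
$$
After $t_0$ we have $v>0$, so $M$ is differentiable there. Using $b\le4\gamma$, we get
$$
M'\ge\frac{b\mu\,U'(x)^2}{2M},\qquad (M\mathcal K)'=-M\,\frac d{ds}\widetilde U(x). \tag{16}
$$
Both relations also hold before $t_0$. Hence $E=\mathcal K+\widetilde U$ satisfies $E'=-\mathcal KM'/M\le0$. The value $E(0)$ does not depend on $\delta$. So on $[0,t]$,
$$
\mathcal K\le C,\qquad |p|\le C\sqrt M,\qquad |\dot x|\le C/\sqrt M .
$$

**Step 3: the mass grows during the descent.** By (15), $\int_{t_0}^{t_2}U'(x)\,ds\le C|p(t_2)|\le C\sqrt{M(t_2)}$. On this interval $0\le U'\le C/\delta$, so $v(t_2)\le C\sqrt{M(t_2)}/\delta$. It follows that
$$
M(t_2)^{3/2}\le C/\delta .
$$
On the other hand, (16) gives $(M^{3/2})'\ge c\,U'(x)^2/\sqrt M\ge c\,U'(x)^2|\dot x|$. Therefore
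$$
M(t_2)^{3/2}-M(t_1)^{3/2}\ge c\int_0^{\delta/2}U'(x)^2\,dx\ge c/\delta .
$$
Together, these bounds show that $M(t_2)\to\infty$ as $\delta\to0$, and that $M(t_1)/M(t_2)\le1-c$.

**Step 4: capture.** Integrate the second relation in (16) over $[t_0,t_2]$. On this interval $M$ increases, while $\widetilde U$ decreases from $H+\lambda\delta^2/2$ to $0$. It falls by at least $H\phi(\frac12)$ before time $t_1$. Hence, as $\delta\to0$,
$$
E(t_2)=\frac{M(t_0)\mathcal K(t_0)}{M(t_2)}+\int_{t_0}^{t_2}\frac{M(s)}{M(t_2)}\,\big|d\widetilde U\big|\le H-cH\phi(\tfrac12)+o(1).
$$
For small $\delta$, this gives $U(x(t))\le E(t)\le E(t_2)<H$. Since $U=H$ outside $(-\delta,\delta)$, we conclude that $|x(t)|<\delta$. ∎
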